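# Exact Equilibria of Lattice Convex-Quadratic Games Take $n^{\Theta(n)}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lattice convex-quadratic game, every player minimizes a convex quadratic function over a lattice. We determine how the time needed to find an exact mixed-strategy Nash equilibrium grows with the total number $n$ of variables. We give an algorithm that finds one, or reports that none exists, in time $n^{O(n)}$ times a polynomial in the input length. We then prove matching conditional lower bounds. Deciding existence in time $n^{o(n)}$ would contradict the Exponential Time Hypothesis. Finding an equilibrium in time $n^{o(n)}$ would solve End-of-Line in subexponential time. The latter holds for two players on the integer lattice with arbitrarily weak interactions, where an equilibrium always exists. Under these hypotheses, mixed equilibria are therefore harder than closest vectors, integer programs and pure equilibria, all of which can be found in time $(\log n)^{O(n)}$. The same tight bound holds for integer linear games whose players interact through binary variables. We also disprove a conjecture of Sankaranarayanan that best-response cycles contain exact equilibria.

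## 1 Introduction

Integer programming games model competition between players who make discrete decisions. The time needed for one player's problem, as a function of the number of variables, has been studied for forty years. Much less is known about the time needed for an equilibrium. We answer this question for the following games, which Sankaranarayanan [24] introduced.

**Definition 1.** In a *lattice convex-quadratic game*, each of finitely many players $i$ solves
$$\min_{x_i\in\Lambda_i}\ \tfrac12x_i^\top Q_ix_i+\Big(\sum_{j\ne i}C_{ij}x_j+d_i\Big)^{\!\top}x_i ,$$
where $\Lambda_i\subset\mathbb R^{n_i}$ is a full-rank lattice and $Q_i$ is symmetric positive definite. We write $n=\sum_i n_i$. The *interaction matrix* $R$ has blocks $Q_i^{-1}C_{ij}$ and zero diagonal blocks. A two-player game is *positively adequate* if $\|R\|_2<1$.

In a positively adequate game, the simultaneous best-response (BR) algorithm ends in a finite cycle, called a trap. A mixed-strategy Nash equilibrium (MNE) of the game restricted to the trap is an approximate equilibrium of the full game [24]. Conjecture 1 of [24] asserts that it is always exact. This is false.

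**Example 1.** Consider the game
$$\min_{x\in\mathbb Z^2}\ \tfrac12\|x\|^2-\tfrac12(x_1+x_2)+\tfrac1{10}\big[(1-3y)x_1+(2-3y)x_2\big],$$
$$\min_{y\in\mathbb Z}\ \tfrac12y^2-\tfrac12y+\tfrac1{10}(x_1+x_2-1)y .$$
Here $\|R\|_2=3\sqrt2/10$. The unique best responses to $y=0$ and $y=1$ are $(0,0)$ and $(1,1)$. The unique best responses to those two points are $y=1$ and $y=0$. From the origin, the BR algorithm thus cycles through $\{(0,0),(1,1)\}\times\{0,1\}$.

In the only MNE of this restricted game, both players mix uniformly and the first player's cost is $0$. Deviating to $(1,0)$ gives cost $-1/20$. So no MNE of the full game is supported on the trap.

An exact algorithm must therefore do something else. One might still hope that it costs little more than a best response, which takes $2^{O(n)}$ time. We show that it costs much more.

**Contributions.**

1. An MNE exists whenever $I+R$ is nonsingular. For every game, with any number of players, we decide existence and compute an exact MNE in time $n^{O(n)}$, up to polynomial factors (Theorem 1).
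2. We reduce End-of-Line instances of size $m$ to positively adequate games with only $O(m/\log m)$ variables (Theorem 2). An $n^{o(n)}$ algorithm for these games would therefore solve End-of-Line in time $2^{o(m)}$.
3. Under the Exponential Time Hypothesis (ETH), neither the existence of an MNE nor the existence of an MNE with a prescribed property can be decided in time $n^{o(n)}$ (Theorem 3).
4. The bound $n^{\Theta(n)}$ is also tight for a class of games with linear objectives and linear constraints (Theorem 9).

The extra factor $\log n$ in the exponent comes from mixing. A pure strategy in $\{0,1\}^n$ carries $n$ bits. An optimal mixed strategy can depend on the *order* of its $n$ marginal probabilities, which carries about $n\log n$ bits. We use this order to make one variable look up $\Theta(\log n)$ bits in a table. We then evaluate a circuit of size $m$ with $O(m/\log m)$ lookups.

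### 1.1 Related Literature

**Integer programming games.** Carvalho, Lodi and Pedroso [4] proved that deciding equilibrium existence is $\Sigma_2^p$-hard, and gave the sampled generation method for bounded games. The Cut-and-Play algorithm [3] convexifies games with linear objectives. Köppe, Ryan and Queyranne [15] compute pure equilibria in fixed dimension for piecewise linear payoffs. Duguet et al. [8] study when mixed-integer games have rational equilibria.

Games with bilinear interactions have equilibria with small supports [25], but enumerating these supports takes $2^{\Theta(n^2)}$ time even for binary variables. We know of no earlier tight bound on the dependence on $n$ for mixed equilibria of integer games.

**Lattice algorithms.** Kannan [13] solved the closest vector problem and integer programming in time $n^{O(n)}$. Both bounds were later improved, to $2^{O(n)}$ for closest vectors [20] and to randomized $(\log n)^{O(n)}$ for integer programming [22]. Our results say that no such improvement is possible for mixed equilibria.

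**Lower bounds.** Tight bounds of the form $k^{\Theta(k)}$ are known for a number of parameterized problems [16], including integer programs with $k$ constraints [14]. Fine-grained lower bounds for approximate equilibria of explicitly given games appear in [23, 10].

Our reductions borrow several ideas. Embedding paths in a fixed-point problem is due to [11], and the planar version to [5]. Averaging over shifted copies of a circuit is due to [7]. Mehta [19] used planar fixed points to prove hardness of low-rank games. Tabulating blocks of logarithmic size is the Four Russians method [1].

## 2 Definitions and Algorithm Description

All data are rational, and $L$ is the input length. A change of basis replaces $R$ by a similar matrix, so for the upper bounds we may assume $\Lambda_i=\mathbb Z^{n_i}$.

### 2.1 Lattices

Fix a positive definite $e\times e$ matrix $Q$ and the norm $\|x\|_Q=(x^\top Qx)^{1/2}$. Let $N(c)$ be the set of points of $\mathbb Z^e$ nearest to $c$. Two distinct points of $N(c)$ differ modulo $2$, since otherwise their midpoint would be nearer. Hence $|N(c)|\le2^e$.

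The *Voronoi cell* is $\mathcal V=\{c:0\in N(c)\}$. By Voronoi's theorem (see [20]), it is cut out by the inequalities $\|c\|_Q\le\|c\pm z\|_Q$, where $z$ runs over one shortest vector from each nonzero class of $\mathbb Z^e/2\mathbb Z^e$.

On the relative interior of a nonempty face $F$ of $\mathcal V$, the set $N(c)$ is constant. We call it $N_F$, and $N_F\subseteq N(c)$ for every $c\in F$. The polytopes $\operatorname{conv}N(c)$ form the *Delaunay subdivision* of $\mathbb R^e$. The map $F\mapsto\operatorname{conv}N_F$ is a bijection onto the Delaunay cells that contain $0$.

We use two algorithmic facts. In both, the time is up to a factor polynomial in the encoding length.

- A closest vector in dimension $e$ can be found in time $e^{O(e)}$ [13].
- A system of linear inequalities with $n$ integer variables and any number of real variables can be solved in time $n^{O(n)}$. This is the convex integer programming algorithm of [6, Chapter 7], applied to the projection onto the integer variables.

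### 2.2 The game and its equilibria

A mixed strategy is a finitely supported distribution. If the players' strategies have means $\mu_j$, then player $i$ minimizes $\|x_i-c_i(\mu)\|_{Q_i}$, where
$$c(\mu)=-R\mu-(Q_i^{-1}d_i)_i .$$
A profile is therefore an MNE if and only if each player $i$ is supported on $N_i(c_i(\mu))$.

### 2.3 The face-enumeration algorithm

**Algorithm 1.** For each player $i$, list the nonempty faces $F_i$ of her Voronoi cell, together with the sets $N_{F_i}$. For each tuple $(F_i)_i$, look for $x_i\in\mathbb Z^{n_i}$ and real $\lambda_{iz}\ge0$ such that, for all $i$,
$$\sum_{z\in N_{F_i}}\lambda_{iz}=1,\qquad \mu_i=x_i+\sum_{z\in N_{F_i}}\lambda_{iz}z,\qquad c_i(\mu)-x_i\in F_i. \tag{1}$$
If some system (1) is feasible, let player $i$ play $x_i+z$ with probability $\lambda_{iz}$. Otherwise report that there is no MNE.

### 2.4 Complexity hypotheses

The *size* of a circuit is its number of inputs and gates. Gates have fan-in at most two. By the sparsification lemma [12], ETH implies that satisfiability of circuits of size $m$ cannot be decided in time $2^{o(m)}$.

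An instance of *End-of-Line*, the defining problem of PPAD [21], consists of two circuits $S,P$ that map $q$-bit integers to $q$-bit integers. There is an edge $u\to w$ if $u\neq w$, $S(u)=w$ and $P(w)=u$. Vertex $0$ has an outgoing edge and no incoming edge. The task is to find another vertex whose in-degree and out-degree differ.

**Hypothesis H.** End-of-Line with circuits of total size $m$ cannot be solved in time $2^{o(m)}$.

This is the ETH for PPAD of [2], without the polylogarithmic slack that its exponent allows. Some such strengthening is needed here, because a logarithmic factor in the exponent is what we are measuring. The reductions themselves are unconditional.

## 3 Main Results

We state the results first. Section 3.1 proves the upper bound. Sections 3.2 to 3.4 develop the three parts of the reductions, and Section 3.5 assembles them.

**Theorem 1.**

1. If $\det(I+R)\ne0$, the game has an MNE. In particular, every positively adequate game has one.
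2. In time $n^{O(n)}\operatorname{poly}(L)$ one can decide whether a game has an MNE and, if so, compute a rational one in which player $i$ uses at most $n_i+1$ strategies. The same holds if the means must satisfy given linear inequalities.

Fix a rational $\sigma\in(0,1)$. Call a game *$\sigma$-weak* if it has two players, its lattices are $\mathbb Z^{n_1}$ and $\mathbb Z^{n_2}$, and $\|Q_i-I\|_2\le\sigma$ and $\|R\|_2\le\sigma$. Such games are positively adequate.

**Theorem 2.** An End-of-Line instance of size $m$ can be transformed in polynomial time into a $\sigma$-weak game with $n=O(m/\log m)$. From any MNE of the game, a solution of the instance can be recovered in polynomial time.

**Theorem 3.** A circuit of size $m$ can be transformed in polynomial time into each of the following, with $n=O(m/\log m)$.

1. A $\sigma$-weak game with a marked variable, such that some MNE gives this variable mean at least $1/2$ if and only if the circuit is satisfiable.
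2. A two-player game on integer lattices that has an MNE if and only if the circuit is satisfiable.

Since $n=O(m/\log m)$ gives $n\log n=O(m)$, we obtain the following.

**Corollary 4.** Under Hypothesis H, no algorithm finds an MNE of every $\sigma$-weak game in time $n^{o(n)}\operatorname{poly}(L)$. Under ETH, neither decision problem in Theorem 3 can be solved in that time. All three problems can be solved in time $n^{O(n)}\operatorname{poly}(L)$.

### 3.1 Existence and the upper bound

**Lemma 5.** A Voronoi cell in dimension $e$ has at most $2^e(e+1)!$ nonempty faces. The pairs $(F,N_F)$ can be listed in time $e^{O(e)}\operatorname{poly}(L)$.

*Proof.* The count follows Voronoi's classical volume argument. Triangulate the Delaunay subdivision by pulling its vertices in lexicographic order. The result is invariant under integer translations.

Every full-dimensional simplex has volume at least $1/e!$, so there are at most $e!$ translation classes. At most $(e+1)!$ full-dimensional simplices then contain $0$, and at most $2^e(e+1)!$ simplices of all dimensions do. Each Delaunay cell containing $0$ contains one of these simplices of its own dimension. Distinct cells give distinct simplices, which proves the count.

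The inequalities for $\mathcal V$ are found by $2^e-1$ closest vector computations. Starting from $\mathcal V$, we reach every face by repeatedly making one more inequality tight. Linear programming identifies the resulting face and gives a point $c$ in its relative interior. To obtain $N_F=N(c)$, find the point nearest to $c$ in each class modulo $2$, and keep those at minimum distance. ∎

*Proof of Theorem 1.* (1) Let $E$ be the product over $i$ of the closed $Q_i$-balls about $0$ whose radii are the covering radii. For $y\in E$, there is a unique $\mu$ with $\mu-c(\mu)=y$, because $I+R$ is invertible. This $\mu$ is continuous in $y$. Put
$$\Phi(y)=\prod_i\big(\operatorname{conv}N_i(c_i(\mu))-c_i(\mu)\big).$$
The values of $\Phi$ are nonempty convex subsets of $E$. Its graph is closed, since $N_i(c')\subseteq N_i(c)$ for all $c'$ near $c$. By Kakutani's theorem, $y\in\Phi(y)$ for some $y$. Then $\mu_i\in\operatorname{conv}N_i(c_i(\mu))$ for every $i$, so $\mu$ is the vector of means of an MNE.

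(2) A solution of (1) gives an MNE, because $x_i+N_{F_i}\subseteq N_i(c_i(\mu))$. Conversely, take an MNE and choose $x_i$ in the support of player $i$. Let $F_i$ be the face that has $c_i(\mu)-x_i$ in its relative interior. Then (1) is feasible.

By Lemma 5 there are $n^{O(n)}$ tuples of faces. Each system has $n$ integer variables and length $2^{O(n)}\operatorname{poly}(L)$, so the time bound follows. Inequalities on $\mu$ can be added to (1). Finally, Carathéodory's theorem reduces each support to $n_i+1$ points without changing the means. ∎

**Remark 1.** Pure equilibria correspond to the single tuple in which every $F_i$ is the whole cell. If all $Q_i$ are diagonal on the integer lattice, there are only $3^n$ tuples. In both cases the algorithm of [22] gives randomized time $(\log n)^{O(n)}\operatorname{poly}(L)$. Theorem 2 shows that an arbitrarily small perturbation of $Q_i=I$ destroys this bound for mixed equilibria, under Hypothesis H.

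### 3.2 Staircase networks as games

A *staircase network with $D$ steps* has finitely many nodes, each on side $1$ or side $2$. Node $v$ has:

- an output $o_v\in[0,1]$;
- an input $\ell_v$, which is a rational affine function of the outputs of the nodes on the other side;
- a rational table $0\le\tau_v(0)\le\dots\le\tau_v(D-1)\le1$.

Set $\tau_v(-1)=0$ and $\tau_v(D)=1$, and define
$$\Psi_v(\ell)=\begin{cases}\{\tau_v(k)\}&k<\ell<k+1,\quad k\in\{0,\dots,D-1\},\\ [\tau_v(k-1),\tau_v(k)]&\ell=k\in\{0,\dots,D\},\\ \{0\}&\ell<0,\\ \{1\}&\ell>D.\end{cases}$$
A *solution* is a vector $o$ with $o_v\in\Psi_v(\ell_v(o))$ for every $v$.

The next lemma turns a network into a game. All nodes on one side share the same $D-1$ reference variables, so the dimension is additive in $D$ and in the number of nodes.

**Lemma 6.** A network with $\nu$ nodes and $D$ steps can be transformed in polynomial time into a $\sigma$-weak game with $n=2\nu+4(D-1)$. The game has a variable $o_v$ for each node. The vectors of means of these variables in the MNEs are exactly the solutions of the network.

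*Proof.* **Step 1: a binary game.** Write $i'$ for the opponent of player $i$. For a node $v$ on side $i$, player $i$ owns a binary variable $s_v$, and player $i'$ owns a binary variable $o_v$. For $k=1,\dots,D-1$, player $i$ owns a binary variable $r_{ik}$, and player $i'$ owns a binary variable $u_{ik}$.

Put $w_{vk}=\tau_v(k)-\tau_v(k-1)\ge0$ and $W=\nu+1$. The cost of player $i$ is
$$\begin{aligned}G_i={}&\sum_{v\text{ on side }i}\Big[(\tau_v(0)-o_v)s_v+\sum_kw_{vk}\,s_v(1-r_{ik})\Big]+W\sum_k(2u_{ik}-1)r_{ik}\\&+\sum_{v\text{ on side }i'}o_v\Big(s_v-\frac{\ell_v(o)}D\Big)+\sum_ku_{i'k}\Big(\frac kD-r_{i'k}\Big).\end{aligned}$$
For $v$ on side $i'$, the input $\ell_v$ involves only variables of player $i'$. So the only products of two variables of player $i$ are the terms $s_vr_{ik}$.

Denote means by bars. Every distribution satisfies $\mathbb E[s_v(1-r_{ik})]\ge(\bar s_v-\bar r_{ik})^+$. Equality holds for all $v,k$ at once under the threshold coupling [17]: draw one uniform $U\in[0,1]$, and set each variable to $1$ when its mean is at least $U$.

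Let $\hat G_i$ be $G_i$ with each $s_v(1-r_{ik})$ replaced by $(s_v-r_{ik})^+$. It is convex in player $i$'s variables. By the previous paragraph, a vector of means comes from an MNE if and only if each player's part minimizes $\hat G_i$ over her unit cube.

**Step 2: equilibria and solutions.** Take the means of an MNE. If $\bar r_{ik}>k/D$, then $\bar u_{ik}=1$. Since $W>\sum_vw_{vk}$, this forces $\bar r_{ik}=0$, a contradiction. If $\bar r_{ik}<k/D$, then $\bar u_{ik}=0$ and $\bar r_{ik}=1$, again a contradiction. Hence $\bar r_{ik}=k/D$.

It follows that $\bar s_v$ minimizes
$$(\tau_v(0)-\bar o_v)s+\sum_kw_{vk}(s-k/D)^+$$
over $s\in[0,1]$. This is equivalent to $\bar o_v\in\Psi_v(D\bar s_v)$. Write $\ell_v$ for $\ell_v(\bar o)$. There are three cases.

- If $\ell_v=D\bar s_v$, then $\bar o_v\in\Psi_v(\ell_v)$ at once.
- If $\ell_v>D\bar s_v$, then $\bar o_v=1$. Thus $1\in\Psi_v(D\bar s_v)$, and monotonicity gives $1\in\Psi_v(\ell_v)$.
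- If $\ell_v<D\bar s_v$, then $\bar o_v=0$, and likewise $0\in\Psi_v(\ell_v)$.

So $\bar o$ is a solution.

Conversely, let $\bar o$ be a solution. Put $\bar r_{ik}=k/D$, and let $\bar s_v$ be the point of $[0,1]$ nearest to $\ell_v(\bar o)/D$. Then $\bar o_v$ is optimal for its owner, and $\bar o_v\in\Psi_v(D\bar s_v)$.

Choose subgradients $\theta_{vk}\in[0,1]$ of $t\mapsto t^+$ at $\bar s_v-k/D$ that certify the optimality of $\bar s_v$. Choose $\bar u_{ik}\in[0,1]$ with $W(2\bar u_{ik}-1)=\sum_vw_{vk}\theta_{vk}$, the sum being over side $i$. The resulting subgradient of $\hat G_i$ vanishes in the $r$-coordinates, so $(\bar s,\bar r)$ is jointly optimal. The variables $u_{ik}$ have zero coefficients in their owners' costs, so they are optimal too.

**Step 3: passing to the lattice.** Let $\Gamma$ be the sum of the absolute values of all coefficients of $G_1$ and $G_2$, and put $\varepsilon=\sigma/(4\Gamma)$. Let all variables range over $\mathbb Z$, and give player $i$ the cost
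$$\tfrac12\sum_{x\text{ owned by }i}x(x-1)+\varepsilon G_i .$$
Then $\|Q_i-I\|_2\le\sigma/4$ and $\|R\|_2\le\sigma/3$, so the game is $\sigma$-weak. On binary vectors the first sum vanishes.

Let $h\ge1$ be an integer. Suppose that a best response and the opponent's support have all coordinates in $[-h,1+h]$, and that some coordinate of the best response equals $-h$ or $1+h$. Moving that coordinate one step towards $[0,1]$ lowers the first sum by $h$. It changes the expectation of $\varepsilon G_i$ by at most $\varepsilon\Gamma(1+h)<h$. This contradicts optimality.

Taking the extreme coordinate over both supports shows that every MNE is binary. The same argument shows that best responses to binary strategies are binary. The lattice game and the binary game thus have the same MNEs. ∎

In these games, a best response to a distribution on binary vectors is a minimum cut. The lower bounds therefore owe nothing to the hardness of closest vectors.

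### 3.3 Evaluating a circuit with few nodes

**Lemma 7.** Let a circuit of size $m\ge2^{16}$ compute $f=(f_1,f_2)$, which maps two $q$-bit integers to $\{0,\dots,255\}^2$. Put $\beta=\lfloor\frac14\log_2m\rfloor$ and $D=4^\beta\le\sqrt m$. Let $X_1,X_2$ be affine functions of side-2 outputs in a network with $D$ steps.

In polynomial time one can add $O(m/\log m)$ nodes, each depending only on earlier nodes, with the following property. In every solution with $X_1,X_2\in(0,2^q)\setminus\mathbb Z$, two designated side-1 nodes output $f_1(\lfloor X_1\rfloor,\lfloor X_2\rfloor)/255$ and $f_2(\lfloor X_1\rfloor,\lfloor X_2\rfloor)/255$.

*Proof.* **Lookups.** Let $\ell$ be an affine function of side-2 outputs, with value in $(k,k+1)$ for some $k\in\{0,\dots,D-1\}$. Add a side-1 node with input $\ell$ and table $j\mapsto(j+\frac12)/D$. A side-2 node whose input is $D$ times this output sees $k+\frac12$, and so outputs its own table entry at $k$.

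Every rational table $T$ on $\{0,\dots,D-1\}$ is an affine combination of two nondecreasing tables with values in $[0,1]$. Three nodes therefore make $T(\lfloor\ell\rfloor)$ available as an affine function of side-2 outputs. We call this a lookup.

**Reading the inputs.** Put $t=\lceil q/(2\beta)\rceil$. For $X=X_1$ or $X_2$, set
$$\ell_1=X/D^{t-1},\qquad \ell_{j+1}=D(\ell_j-\lfloor\ell_j\rfloor).$$
Since $X$ is not an integer, each of $\ell_1,\dots,\ell_t$ lies in $(0,D)\setminus\mathbb Z$. Their integer parts are the base-$D$ digits of $\lfloor X\rfloor$. One lookup produces each $\ell_{j+1}$.

**Blocks.** Form blocks $1,\dots,B$ in the following order. First come the $2t$ input digits. Next come the gates, in topological order, in groups of at most $\beta$. Last come two blocks without gates, which read the bits of $f_1$ and of $f_2$. Then $B=O(m/\log m)$.

Give block $j$ an *address* $k_j\in\{0,\dots,D-1\}$. For an input block, it is the digit. For any other block, it is the integer whose binary digits are the at most $2\beta$ values that the block reads from earlier blocks. The last two addresses are $f_1$ and $f_2$. An address determines every value computed in its block.

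Let $A$ be the set of non-input blocks. For $j\in A$ and $i<j$, let $\gamma_{ij}(k)$ be the part of the address $k_j$ that block $i$ supplies when $k_i=k$, with all other bits set to zero. Thus $k_j=\sum_{i<j}\gamma_{ij}(k_i)$. Define the tables
$$T_i(k)=\sum_{j\in A,\ j>i}\gamma_{ij}(k)D^{-j}-\mathbf 1[i\in A]\,kD^{-i}.$$
They have $D$ entries of $O(m)$ bits each, and can be computed in polynomial time.

**Computing the addresses.** Fix $j\in A$ and consider $\sum_{i<j}T_i(k_i)$. The coefficient of $D^{-j'}$ is $0$ for $j'<j$, and it is $k_j$ for $j'=j$. For $j'>j$, it is an integer between $0$ and $D-1$. The terms with $j'>j$ therefore add up to a number in $[0,D^{-j}-D^{-B}]$. Hence
$$D^j\Big(\sum_{i<j}T_i(k_i)+\tfrac12D^{-B}\Big)\in(k_j,k_j+1). \tag{2}$$

Lookups on the input digits provide $T_i(k_i)$ for the input blocks. By induction on $j$, the left side of (2) is an affine function of side-2 outputs, and one further lookup provides $T_j(k_j)$.

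For each of the last two blocks, add a side-1 node with input (2) and table $k\mapsto\min(k,255)/255$. These are the designated nodes. ∎

### 3.4 End-of-Line in the plane

We need a planar version of End-of-Line whose circuits have *linear* size, so we give a direct construction. Let $M=2^q$. Divide $[0,M]^2$ into the unit cells $[x,x+1]\times[y,y+1]$, indexed by $(x,y)$. Call the cell $(u,u)$ *terminal* if $u$ solves the End-of-Line instance. All other cells are *regular*.

**Lemma 8.** There is a continuous unit vector field $g$ on the union of the regular cells with the following properties.

1. Along any segment within this union, $\|g(p)-g(p')\|_2\le2\pi\|p-p'\|_1$.
2. For every $p$ there is an $i\in\{1,2\}$ such that either $g_i(p)\ge1/\sqrt2$ and $p_i<M$, or $g_i(p)\le-1/\sqrt2$ and $p_i>0$.
3. One can construct a circuit of size $O(m)$ that maps $j\in\{0,\dots,512M-1\}^2$ to $f\in\{0,\dots,255\}^2$. If the point $p=(j_1+\frac12,j_2+\frac12)/512$ lies in a regular cell, then $|2f_i/255-1-g_i(p)|\le1/100$ for $i=1,2$.

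*Proof.* Let $S'(u)$ be the successor of $u$ if it has one, and $u$ otherwise. Define $P'(u)$ in the same way for predecessors. Route each edge $u\to w$ horizontally from cell $(u,u)$ to cell $(w,u)$, and then vertically to cell $(w,w)$. The flows out of the right side and the top side of cell $(x,y)$ are
$$a(x,y)=\mathbf 1[x\ge y]-\mathbf 1[x\ge S'(y)],\qquad b(x,y)=\mathbf 1[y\ge P'(x)]-\mathbf 1[y\ge x].$$
These formulas give zero flow across the outer boundary. The net outflow of a cell is
$$a(x,y)-a(x-1,y)+b(x,y)-b(x,y-1)=\mathbf 1[y=P'(x)]-\mathbf 1[x=S'(y)].$$
It vanishes on every regular cell except $(0,0)$.

On each regular cell other than $(0,0)$, choose integers at the four corners as follows. They increase upwards along the left and right sides by $a(x-1,y)$ and $a(x,y)$. They increase rightwards along the bottom and top sides by $-b(x,y-1)$ and $-b(x,y)$. Zero net outflow makes these requirements consistent.

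On cell $(0,0)$ we have $a(0,0)=1$ and $b(0,0)=0$. Give its corners $(0,0),(1,0),(0,1),(1,1)$ the values $\frac12,0,1,1$.

In each regular cell, let $H$ be the bilinear interpolation of the corner values, and put
$$g=(\cos\varphi,\sin\varphi),\qquad\varphi=5\pi/4-2\pi H .$$
On a common side of two regular cells, the two functions $H$ differ by an integer. So $g$ is well defined and continuous. Both partial derivatives of $H$ lie in $[-1,1]$, which proves (1).

Property (2) holds at interior points of the square because $g$ is a unit vector. On the outer boundary there are four cases.

- At the origin, $\varphi=\pi/4$ and both components equal $1/\sqrt2$.
- On the open bottom side of cell $(0,0)$, we have $\varphi\in(\pi/4,5\pi/4)$. So $|g_1|\ge1/\sqrt2$ or $g_2\ge1/\sqrt2$.
- On its open left side, we have $\varphi\in(-3\pi/4,\pi/4)$. So $|g_2|\ge1/\sqrt2$ or $g_1\ge1/\sqrt2$.
- Everywhere else, $H$ is an integer. Both components equal $-1/\sqrt2$, and some $p_i$ is positive.

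For (3), the high bits of $j$ give $(x,y)$. The four flows, and the test $x=y=0$, need a constant number of evaluations of $S$ and $P$ and of comparisons between $q$-bit integers. The required output is a fixed function of these results and of the nine low bits of $j_1$ and $j_2$. ∎

### 3.5 Proofs of the lower bounds

We pad circuits so that Lemma 7 applies. A *threshold node with argument $t$* is a side-2 node with input $D/2+t$, whose table is $0$ for $k<D/2$ and $1$ for $k\ge D/2$. Its output is $1$ if $t>0$, is $0$ if $t<0$, and is unrestricted in $[0,1]$ if $t=0$.

*Proof of Theorem 2.* Create two threshold nodes with outputs $z_1,z_2$. For $t=1,\dots,100$, apply Lemma 7 to the circuit of Lemma 8, with
$$X_i^t=(512M-1)z_i+t/101\in(0,512M).$$
Let $o_1^t,o_2^t$ be the designated outputs of copy $t$. Give threshold node $i$ the argument
$$\bar g_i=\frac1{100}\sum_t(2o_i^t-1).$$
The network has $O(m/\log m)$ nodes and $O(\sqrt m)$ steps. Lemma 6 turns it into a $\sigma$-weak game with $n=O(m/\log m)$.

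An MNE gives a solution of the network. Put $p=Mz$, and suppose that every cell within $\ell_\infty$-distance $1/2$ of $p$ is regular.

For each $i$, at most one of the numbers $X_i^t$ is an integer. So at least 98 copies evaluate the circuit correctly. Each does so at a point within $\ell_1$-distance $3/512$ of $p$. For these copies, Lemma 8 gives
$$|2o_i^t-1-g_i(p)|\le6\pi/512+1/100<0.05 .$$
Each of the other copies has error at most $2$. Hence $|\bar g_i-g_i(p)|<0.1$.

By property (2) of Lemma 8, some $i$ now has $\bar g_i>0$ and $z_i<1$, or $\bar g_i<0$ and $z_i>0$. This contradicts the rule for threshold nodes. So one of the at most nine cells near $p$ is terminal, and checking them yields a solution. ∎

*Proof of Theorem 3.* (1) Let the circuit have $q$ inputs. Modify it to output $f_1=255$ on satisfying assignments and $f_1=0$ otherwise. Create a threshold node with argument $0$, so that its output $z$ is unrestricted.

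For $t=1,2$, apply Lemma 7 with $X_1^t=(2^q-1)z+t/3$ and $X_2^t=1/2$. Let $o^t$ be the first designated output. Add a threshold node with argument $o^1+o^2-3/2$, and mark its output $o^*$.

At least one of $X_1^1,X_1^2$ is not an integer. If the circuit is unsatisfiable, that copy outputs $0$, so $o^*=0$ in every solution.

If the assignment $x$ satisfies the circuit, take $z=x/(2^q-1)$. The other nodes depend only on earlier nodes, so this choice extends to a solution. In that solution $o^1=o^2=o^*=1$. Lemma 6 completes the proof of (1).

(2) In the game from (1), the variable $o^*$ belongs to player 1. Give players 1 and 2 new integer variables $\xi$ and $\eta$, with additional costs
$$\tfrac12\xi^2-\xi\eta\qquad\text{and}\qquad\tfrac12\eta^2-\eta(\xi+2-2o^*).$$
The incentives for the old variables do not change. In any MNE,
$$|\bar\xi-\bar\eta|\le\tfrac12\qquad\text{and}\qquad|\bar\eta-\bar\xi-2+2\bar o^*|\le\tfrac12 .$$
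These inequalities force $\bar o^*\ge1/2$, so the circuit is satisfiable. Conversely, an MNE of the old game with $\bar o^*=1$ extends to the new game by $\xi=\eta=0$. ∎

### 3.6 Integer linear games

The bound does not depend on having quadratic objectives. Consider games in which each player solves a feasible, bounded integer *linear* program, whose objective coefficients depend affinely on the opponents' variables. Say that the game has *binary interactions* if only binary variables occur in the terms that couple two players. Again $n$ is the total number of variables.

**Theorem 9.** An MNE of an integer linear game with binary interactions can be found in time $n^{O(n)}\operatorname{poly}(L)$. Under Hypothesis H, it cannot be found in time $n^{o(n)}\operatorname{poly}(L)$, even for two players.

*Proof.* Let $Y_i$ be the set of feasible values of player $i$'s interacting variables. For $x\in Y_i$, let $f_i(x)$ be her least uncoupled cost given $x$. Both are computed by at most $2^{n_i}$ integer programs.

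Her possible best-response sets are the sets $\arg\min_{x\in Y_i}(f_i(x)+c^\top x)$. They correspond to the nonempty proper faces of the polyhedron
$$\{(c,t):t\le f_i(x)+c^\top x\ \text{ for all }x\in Y_i\},$$
and their convex hulls subdivide $\operatorname{conv}Y_i$.

If $\operatorname{conv}Y_i$ has dimension $e$, project it injectively onto $e$ coordinates. A triangulation then lies in the unit cube and has at most $e!$ full-dimensional simplices. So there are at most $2^{e+1}e!$ best-response sets. We list them as in Lemma 5. For each tuple of these sets, a linear program finds an MNE supported on them in which all their points are best responses, if one exists.

For the lower bound, use the binary game from Step 1 of Lemma 6 in the proof of Theorem 2, and linearize it as in [9]. Let $K$ be a common denominator of the $w_{vk}$. For each node $v$ on side $i$, give player $i$ an integer variable $t_v$ with
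$$0\le t_v\le K,\qquad t_v\ge K\Big(\sum_kw_{vk}(1-r_{ik})-(1-s_v)\Big).$$
Replace $\sum_kw_{vk}s_v(1-r_{ik})$ by $t_v/K$ in her cost. Since $\sum_kw_{vk}\le1$, these two quantities agree at the least feasible $t_v$, which every best response uses. The equilibria are unchanged, and only $\nu$ variables have been added. ∎

## 4 Limitations and Future Work

The lower bounds are conditional. Those for the decision problems rest on ETH. The one for finding an equilibrium rests on Hypothesis H, which is stronger than the form of the ETH for PPAD in [2]. We cannot expect to base it on ETH through an NP-hardness reduction, because total search problems with efficiently checkable solutions are not NP-hard unless NP = coNP [18]. We have not matched the constants in the exponents.

The hard games have coefficients with polynomially many bits, and our proofs use exact equilibria. They do not rule out single-exponential algorithms when the coefficients are small, or when a fixed relative error is allowed.

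They also leave room for the behaviour reported in [24], where traps gave exact equilibria on random instances. Whether an exact equilibrium can be found in expected time $2^{O(n)}$, when the linear terms $d_i$ are random and the lattices are arbitrary, is a natural next question.
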